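# Minimax Limits of PDF Estimation Under Sign Constraints on Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a univariate probability density function (PDF), positive on an interval, can be estimated under a finite system of sign constraints on its derivatives and those of its logarithm. Let $d$ be the highest order constrained. If the system is strictly feasible and excludes both $1/x$ and $1/(1-x)$, the minimax $L_1$ risk is of order $n^{-d/(2d+1)}$, with no bound on the support, the height, or any derivative. If it admits either function, no estimator is uniformly consistent, and the risk over PDFs on the unit interval bounded by $e^\Lambda$, $\Lambda\ge1$, is of order $\min(1,\Lambda/n)^{d/(2d+1)}$. In particular, the constraint $(\log f)^{(d)}\le0$ yields a uniform rate exactly when $d$ is even. In that case the maximum likelihood estimator needs no tuning and has $d-2$ continuous derivatives inside the range of the data. It attains the rate once $n$ exceeds both $d$ and the product of the height and standard deviation of the true PDF. In two or more dimensions this hierarchy disappears. Among nonzero, closed, convex, coordinate-free cone constraints on the log-density derivatives of one order, only log-concavity permits uniformly consistent estimation on the cube.

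## 1 Introduction

A shape constraint can sometimes replace every quantitative assumption in a nonparametric problem. Log-concavity is the leading example. A univariate log-concave density can be estimated at the rate $n^{-2/5}$, uniformly over the whole class, without knowing its support, its height, or the size of any derivative (Kim and Samworth 2016). Monotonicity is different. Birgé (1987) shows that the minimax risk for decreasing densities depends on the product of the height and the length of the support, and does not tend to zero if that product is unrestricted.

Du, Parmeter, and Racine (2022) give practitioners a much longer menu. Their kernel method constrains derivatives of *any* order, of the density or of the log-density, and imposes several such constraints at once. Their consistency theorem concerns a fixed density that is bounded away from zero (their Assumption A1 iv)), a condition that, as they note, is problematic for the normal and exponential laws. They take $n^{-2/5}$ as the benchmark rate, and contrast smooth estimators, which need a bandwidth, with tuning-free estimators, which are not smooth. This raises the question of how far such guarantees could be improved by any method. Which systems on the menu allow a guarantee that is uniform over the densities satisfying them, and at what rate?

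We answer this question for all strictly feasible univariate systems of sign constraints. It suffices to try two functions, $1/x$ and $1/(1-x)$. If either satisfies the system, uniform consistency is impossible, even for densities bounded away from zero. If neither does, no lower bound on the density is needed, and the minimax rate is $n^{-d/(2d+1)}$, where $d$ is the highest order in the system.

One consequence is that log-concavity is the first member of an infinite sequence. For each even $d$, the condition $(\log f)^{(d)}\le0$ defines an affine-invariant class that contains the normal and exponential densities and has a uniform rate. For $d\ge4$, the class contains multimodal densities, the rate is faster than $n^{-2/5}$, and the maximum likelihood estimator (MLE) is tuning-free and twice differentiable inside the range of the data. We then show by an example that none of the later members survives in two dimensions.

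The closest earlier results concern orders one and two. Besides those cited above, they include the work of Devroye and Lugosi (2001), who give minimax bounds for several classical shape classes, and of Doss and Wellner (2016), who obtain rates for the log-concave and $s$-concave MLEs. Baraud, Halconruy, and Maillard (2022) prove uniform $n^{-2/5}$ bounds for concave, log-concave, and $s$-concave densities with $s>-1$. That threshold and Birgé's bound already point to $1/x$ as an obstruction. What we add is that $1/x$ and its reflection are the *only* obstructions, at every order. Recently, Ki, Kim, and Guntuboyina (2026) admit multimodality by bounding the positive variation of $(\log f)'$, and find that uniform consistency then needs further restrictions.

Higher orders have been studied for the density itself by Gao and Wellner (2009), who obtain the exponent $d/(2d+1)$ for bounded $d$-monotone densities on a bounded interval, and by Chan et al. (2014) and Acharya et al. (2017), who estimate such densities by piecewise polynomials. Higher derivatives of the log-density appear in the penalized likelihood of Silverman (1982), which has a tuning parameter. We know of no earlier minimax or likelihood theory for sign constraints on log-density derivatives of order three or more.

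Our upper bounds follow the route of Chan et al. (2014), from piecewise approximation to minimum distance estimation, and our lower bound for bounded densities adapts Birgé's multiscale construction. The main new ingredient is an exponential envelope derived from the signs of successive derivatives. It replaces the standardization by mean and variance used for log-concave densities, which gives no uniform bound on the height when $d\ge4$.

Section 2 sets out the constraint systems and gives illustrations. Section 3 states the results, and Section 4 concludes. All proofs are in Section 5.

## 2 Density Estimation Under Sign Constraints

Let $X_1,\ldots,X_n$ be independent draws from a density $f$. The minimax risk over a class $\mathcal F$ is

$$R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\int|\hat f-f|,$$

where $\hat f$ ranges over all estimators with values in $L_1$. The estimator $\hat f=0$ shows that $R_n(\mathcal F)\le1$.

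### 2.1 Regular and Singular Systems

A *sign constraint* of order $j\ge1$ and sign $\sigma\in\{-1,1\}$ is one of the inequalities

$$\sigma f^{(j)}\ge0\qquad\text{or}\qquad\sigma(\log f)^{(j)}\ge0.\tag{2.1}$$

These are the one-sided derivative constraints of Du, Parmeter, and Racine (2022) with bound zero. A *system* $\mathcal S$ is a nonempty finite set of sign constraints, and $d$ denotes its highest order.

Let $\mathcal F(\mathcal S)$ be the class of densities that are positive and continuous on some open interval $I$, satisfy $\mathcal S$ on $I$, and vanish outside its closure. The interval is unknown and may be unbounded. We read (2.1) in the sense of distributions, so that, for example, $(\log f)''\le0$ means that $\log f$ is concave.

We call $\mathcal S$ *singular* if $1/x$ or $1/(1-x)$ satisfies all of its constraints on $(0,1)$, and *regular* otherwise. The $j$th derivatives of $1/x$ and of its logarithm have sign $(-1)^j$, whereas those of $1/(1-x)$ and of its logarithm are positive. Hence $\mathcal S$ is regular exactly when it contains a constraint with $\sigma=(-1)^{j+1}$ and a constraint, possibly the same one, with $\sigma=-1$.

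One of our lower bounds requires the system to be nondegenerate.

**Assumption A1** (Strict feasibility)**.** Some positive, infinitely differentiable function satisfies all of the inequalities in $\mathcal S$ strictly at some point.

Every singular system satisfies Assumption A1. So does every system with at most one constraint of each order, because the Taylor coefficients can then be chosen one at a time.

### 2.2 Illustrations

Table 1 applies Theorems 1 and 2 below to some simple systems. The fourth row shows that two constraints, neither of which allows a uniform rate, can together give a faster rate than log-concavity.

Table 1: Minimax risk for selected systems.

| System $\mathcal S$ | Type | Order of $R_n(\mathcal F(\mathcal S))$ |
|---|---|---|
| $f'\le0$, $f''\ge0$, $(\log f)''\ge0$, alone or combined | singular | $1$ |
| $(\log f)''\le0$ | regular | $n^{-2/5}$ |
| $(\log f)'''\ge0$ | singular | $1$ |
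| $(\log f)'''\ge0$ and $f'\le0$ | regular | $n^{-3/7}$ |
| $(\log f)^{(4)}\ge0$ | singular | $1$ |
| $(\log f)^{(4)}\le0$ | regular | $n^{-4/9}$ |

### 2.3 Log-Concavity of Even Order

A single constraint is regular exactly when its order is even and its sign is negative. For even $d$, write $\mathcal L_d$ for the class defined by $(\log f)^{(d)}\le0$. Lemma 1 shows that its members are bounded and piecewise monotone, with exponentially decaying tails. At a finite endpoint of $I$, we define $f$ by its limit from within $I$.

Direct differentiation shows that every $\mathcal L_d$ contains the normal and Gumbel densities, and the gamma and beta densities with shape parameters at least one. This covers five of the six univariate simulation designs of Du, Parmeter, and Racine (2022). The classes are not nested. Their sixth design, the triangular density, lies in $\mathcal L_2$ but not in $\mathcal L_4$. The bimodal density proportional to $\exp\{-M(x^2-1)^2\}$, $M>0$, lies in $\mathcal L_4$ but not in $\mathcal L_2$.

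## 3 Theoretical Limits of Constrained Estimation

This section contains four results. The first two give the minimax risk for regular and singular systems. The third concerns the MLE over $\mathcal L_d$, and the fourth treats multivariate data. Throughout, $c$ and $C$ are positive constants that depend only on the constraints, and may change from line to line.

### 3.1 Minimax Risk for Univariate Systems

**Theorem 1** (Regular Systems)**.** *If $\mathcal S$ is regular and satisfies Assumption A1, then, for all $n\ge1$,*

$$c\,n^{-d/(2d+1)}\le R_n(\mathcal F(\mathcal S))\le C\,n^{-d/(2d+1)}.$$

*The upper bound does not require Assumption A1. The lower bound holds for the subclass of infinitely differentiable densities on $[0,1]$ with $1/2\le f\le2$.*

Thus, for a regular system, knowing the support and knowing upper and lower bounds on the density improves the minimax risk by at most a constant factor.

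For singular systems, let $\mathcal F_\Lambda(\mathcal S)$ consist of the members of $\mathcal F(\mathcal S)$ with $I\subset(0,1)$ and $f\le e^\Lambda$.

**Theorem 2** (Singular Systems)**.** *If $\mathcal S$ is singular, then, for all $n\ge1$ and $\Lambda\ge1$,*

$$c\min(1,\Lambda/n)^{d/(2d+1)}\le R_n(\mathcal F_\Lambda(\mathcal S))\le C\min(1,\Lambda/n)^{d/(2d+1)}.$$

*The lower bound holds for the subclass of infinitely differentiable densities on $[0,1]$ with $f\ge1/4$. In particular, $R_n(\mathcal F(\mathcal S))\ge c$ for every $n$.*

For $d=1$, this is the rate of Birgé (1987). Together, the two theorems show that bounding the density away from zero does not decide whether uniform estimation is possible. The condition is unnecessary for regular systems and insufficient for singular ones. For example, no choice of weights or bandwidth can make a log-convex kernel estimator uniformly consistent over the log-convex densities on $[0,1]$ with $f\ge1/4$.

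### 3.2 A Smooth Estimator Without Tuning Parameters

Let $H(f,g)=\|\sqrt f-\sqrt g\|_2$ be the Hellinger distance, and let $\omega(f)$ be the product of $\sup f$ and the standard deviation of $f$. This quantity is affine-invariant, and is finite for each $f\in\mathcal L_d$. It equals $1$ for the exponential density and $(2\pi)^{-1/2}$ for the normal.

**Theorem 3** (Maximum Likelihood)**.** *Let $d\ge2$ be even and $n\ge d+1$.*

*i) If the observations are distinct, the likelihood has a unique maximizer $\hat f_n$ over $\mathcal L_d$. It is supported on $[X_{(1)},X_{(n)}]$, and has $d-2$ continuous derivatives in the interior of this interval.*

*ii) For every $f\in\mathcal L_d$ with $\omega(f)\le n$,*

$$E_fH^2(\hat f_n,f)\le C\,n^{-2d/(2d+1)}.$$

The densities in the lower bound of Theorem 1 have $\omega(f)\le1$, and $\|f-g\|_1\le2H(f,g)$ for densities. Hence the MLE is minimax rate-optimal over $\{f\in\mathcal L_d:\omega(f)\le n\}$, in both losses. We do not prove that it is optimal over all of $\mathcal L_d$; the upper bound in Theorem 1 uses a different estimator. The case $d=2$ is known (Dümbgen and Rufibach 2009; Kim and Samworth 2016).

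### 3.3 Multivariate Constraints on the Log-Density

Now let the data have dimension $r\ge2$. The derivatives of order $d$ of $\log f$ at $x$ are summarized by the homogeneous polynomial $v\mapsto\partial_v^d\log f(x)$, where $\partial_v$ is the derivative along $v$.

A *coordinate-free constraint* of order $d$ is a closed convex cone $\mathcal C\ne\{0\}$ of homogeneous polynomials of degree $d$ that is invariant under every invertible linear change of $v$. Let $\mathcal F(\mathcal C)$ be the class of positive, infinitely differentiable densities on $[0,1]^r$ for which this polynomial lies in $\mathcal C$ at every $x$. Log-concavity corresponds to the cone of nonpositive quadratic forms.

**Theorem 4** (Multivariate Constraints)**.** *Let $r\ge2$.*

*i) Let $d\ge4$ be even. Consider the positive, infinitely differentiable densities on $[0,1]^r$ for which $\partial^d\log f/\partial x_1^d\le0$ and every other partial derivative of $\log f$ of order $d$ vanishes. The minimax risk over this class equals $1$ for every $n$.*

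*ii) Let $\mathcal C$ be a coordinate-free constraint of any order $d\ge1$. Then $R_n(\mathcal F(\mathcal C))\to0$ if and only if $\mathcal C$ is the log-concavity constraint.*

Part i) says that, in the worst case, no estimator improves on $\hat f=0$. It applies to both natural extensions of $\mathcal L_d$, one constraining all directional derivatives of order $d$ and the other all partial derivatives of order $d$. The example is a variant of the twisted Gaussian densities used to test Monte Carlo algorithms (Haario, Saksman, and Tamminen 1999). Concentrating the mass near a curve creates so much slack in the constraint that any smooth positive marginal density for $x_1$ is allowed.

## 4 Conclusion

We have classified the strictly feasible univariate systems of sign constraints by their minimax risk. For regular systems, guarantees can be uniform, free of any lower bound on the density, and, when $d\ge3$, faster than $n^{-2/5}$. For singular systems, and for every multivariate coordinate-free log-density constraint of one order other than log-concavity, no uniform guarantee exists.

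Several questions remain. The estimators that attain our upper bounds are not weighted kernel estimators, and we have not determined whether those can attain the same rates. We have also not treated nonzero bounds on derivatives, probability mass functions, or the computation of the MLE for $d\ge4$.

## 5 Technical Appendix

### 5.1 Preliminary Lemmas

Lemma 1 gives the exponential envelope, and Lemma 2 uses it to control the mass at each level of the density. Lemma 3 approximates the density within one level. Lemma 4 is the form of Assouad's lemma used for the lower bounds.

Suppose $g$ is continuous and $\sigma g^{(j)}\ge0$ on $I$. Then $g^{(j-1)}$ is a monotone function, and the lower derivatives are locally absolutely continuous. At most one cut divides $I$ into intervals on which $g^{(j-1)}$ has constant sign, in the weak sense. On each of these $g^{(j-2)}$ is monotone, and we can repeat the argument. After fewer than $2^{j-1}$ cuts, each of $g',\ldots,g^{(j)}$ has constant sign on each interval.

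Let $f\in\mathcal F(\mathcal S)$. If $\mathcal S$ is regular, make these cuts for one constraint with $\sigma=(-1)^{j+1}$ and for one with $\sigma=-1$. If it is singular, make them for any one constraint. We obtain at most $2^d$ open intervals, called *pieces*, on each of which $f$ is monotone. A *band* is a nonempty set

$$B=\{x\in J:e^k\le f(x)<e^{k+1}\},$$

where $J$ is a piece and $k\in\mathbb Z$ is the *level*. Each band is an interval. Put $q_B=e^k|B|$, so that $\sum_Bq_B\le1$.

**Lemma 1.** *Let $\mathcal S$ be regular, $f\in\mathcal F(\mathcal S)$, and $J$ a piece. Then $M=\sup_Jf$ is finite, and $J$ has a finite endpoint $a$ such that*

$$f(z)\le M\exp\{1-M|z-a|/d\},\qquad z\in J.$$

*Proof.* Reflection replaces the sign $\sigma$ of a constraint by $(-1)^j\sigma$, and so exchanges the roles of the two constraints used to define the pieces. We may therefore assume that $f$ is nonincreasing on $J$. We show that, for $x<z$ in $J$,

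$$(z-x)f(x)\le d(1+D),\qquad D=\log\{f(x)/f(z)\}.\tag{5.1}$$

Use the constraint $\sigma g^{(j)}\ge0$ with $\sigma=(-1)^{j+1}$, where $g$ is $f$ or $\log f$. If $j=1$, then $f$ is constant on $J$ and (5.1) is clear. Otherwise, choose signs $s_1=-1,s_2,\ldots,s_j=\sigma$ with $s_lg^{(l)}\ge0$ on $J$. They cannot alternate throughout, because $s_j\ne(-1)^j$. Let $i\le j-1$ be the first index with $s_{i+1}=s_i$, and put $w_l=(-1)^lg^{(l)}$. Then $w_1,\ldots,w_i$ are nonnegative, and $w_i$ is nondecreasing.

We claim that

$$y\mapsto w_l(y)/(z-y)^{i-l}\ \text{ is nondecreasing on }J\cap(-\infty,z)\tag{5.2}$$

for $1\le l\le i$, and also for $l=0$ when $g=f$. This holds for $l=i$. If it holds for $l+1$ and $w_l\ge0$, then

$$w_l(y)\ge\int_y^zw_{l+1}\ge\frac{(z-y)w_{l+1}(y)}{i-l}.$$

Since $w_l'=-w_{l+1}$, this says that the ratio in (5.2) has a nonnegative derivative almost everywhere. The claim follows by downward induction.

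Write $y=x+t(z-x)$, with $0\le t<1$. If $g=f$, then (5.2) with $l=0$ gives $f(y)\ge(1-t)^if(x)$. Hence $1\ge\int_x^zf\ge(z-x)f(x)/(i+1)$.

If $g=\log f$, then $w_1(y)$ is a nondecreasing function times $(z-y)^{i-1}$. Its integral over $[x,y]$ is therefore at most the fraction $1-(1-t)^i\le it$ of its integral $D$ over $[x,z]$. Hence $f(y)\ge f(x)e^{-iDt}$, and

$$1\ge(z-x)f(x)\int_0^1e^{-iDt}\,dt\ge\frac{(z-x)f(x)}{1+iD}.$$

Both cases give (5.1). Now fix $z$ and let $x$ decrease to the left endpoint $a$ of $J$. Because $z-x$ increases, (5.1) keeps $f(x)$ bounded. In the limit, $(z-a)M\le d[1+\log\{M/f(z)\}]$, which proves the lemma. □

**Lemma 2.** *Let $0<\gamma<1$. If $\mathcal S$ is regular and $f\in\mathcal F(\mathcal S)$, then $\sum_Bq_B^\gamma\le C_\gamma$. If $f\in\mathcal F_\Lambda(\mathcal S)$, for any $\mathcal S$ and $\Lambda\ge1$, then $\sum_Bq_B^\gamma\le C_\gamma\Lambda^{1-\gamma}$. Here $C_\gamma$ depends only on $\gamma$ and $d$.*

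*Proof.* In the first case, take a band of level $k$ in a piece with supremum $M$, and put $u=\log M-k\ge0$. Lemma 1 gives $|B|\le d(1+u)/M$, so $q_B\le d(1+u)e^{-u}$. Sum over $k$ and over the pieces.

In the second case, the bands with $k<0$ have $q_B\le e^k$. There are at most $2^d(1+\Lambda)$ other bands, and Hölder's inequality applies to them because $\sum_Bq_B\le1$. □

Let $\mathcal G$ be the class of continuous functions $g:(0,1)\to[0,1]$ for which $g^{(d)}$ has constant sign. Bounds of the following kind are familiar for higher-order monotone functions (Konovalov and Leviatan 2004; Gao and Wellner 2009). We prove the versions that we need.

**Lemma 3.**

*i) For $g\in\mathcal G$ and any real $\mu>0$, there are at most $C\mu$ disjoint intervals, with union $E$, and a function $p$ that is a polynomial of degree less than $d$ on each, such that*

$$\sup_E|g-p|\le C,\qquad\int_E|g-p|+|(0,1)\setminus E|\le C\mu^{-d}.$$

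*ii) If $d\ge2$, then, for every $\eta>0$, the class $\mathcal G$ is covered by at most $\exp(C\eta^{-1/d})$ brackets with values in $[0,1]$ and $L_2$ width at most $\eta$.*

*Proof.* Cover $(0,1)$ by the intervals $W_l=[2^{-l-1},2^{-l}]$, $l\ge1$, and their mirror images, which are treated in the same way. The function $G(t)=g(2^{-l-1}(1+t))$ is defined on $(-1,2)$. Let $\chi\ge0$ be a fixed smooth function supported in $(-1,2)$ and equal to one on $[-1/2,3/2]$. Since the measure $G^{(d)}$ has constant sign,

$$|G^{(d)}|([-1/2,3/2])\le\Big|\int G\chi^{(d)}\Big|\le C.\tag{5.3}$$

For i), let $m_l=\lfloor\mu2^{-l/(d+1)}\rfloor$. If $m_l\ge1$, divide $[0,1]$ into $m_l$ equal parts, and replace $G$ on each by its Taylor polynomial of degree $d-1$ at the left end, using right derivatives. The error within a part is at most $m_l^{1-d}$ times the $|G^{(d)}|$-measure of its interior. By (5.3), the error is uniformly bounded, and its integral over $W_l$, in the original scale, is at most $C2^{-l}m_l^{-d}$. If $m_l=0$, omit $W_l$ from $E$. In either case, $W_l$ contributes at most $C\mu^{-d}2^{-l/(d+1)}$. Summing over $l$, and noting that $\sum_lm_l\le C\mu$, proves i).

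For ii), we use the theorem of Birman and Solomjak (1967): for $d\ge2$, the functions on $[0,1]$ with $\sup|G|+\int|G^{(d)}|\le C$ have $\epsilon$-entropy at most $C'\epsilon^{-1/d}$ in the supremum norm. By (5.3) and mollification, our functions $G$ lie in the uniform closure of such a set. On $W_l$, use brackets of uniform width $\eta2^{l/4}$, or the single bracket $[0,1]$ if this width is at least one. The logarithm of the number of combined brackets is at most $C\eta^{-1/d}\sum_l2^{-l/(4d)}$. Their squared $L_2$ width is at most $\eta^2\sum_l2^{-l/2}$. Rescaling $\eta$ by a constant proves ii). □

Fix a nonzero, infinitely differentiable function $\beta$, supported in $(0,1)$, with $|\beta|\le1$ and $\int\beta=0$. Given a positive density $f_0$ on $[0,1]$ with distribution function $F_0$, an integer $N\ge1$, and $0<\delta\le1/4$, define

$$f_\theta=f_0(1+u_\theta),\qquad u_\theta=\delta\sum_{i=0}^{N-1}\theta_i\,\beta(3NF_0-i),\qquad\theta\in\{0,1\}^N.\tag{5.4}$$

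Each $f_\theta$ is a density, and equals $f_0$ where $F_0\ge1/3$.

**Lemma 4.** *If $n\delta^2\le N$, then $R_n(\{f_\theta\})\ge\delta\|\beta\|_1/12$. The same bound holds for the densities $f_\theta(x_1)$ on $[0,1]^r$.*

*Proof.* Changing $\theta_i$ from $0$ to $1$ alters the density only on the $i$th of $N$ disjoint cells, and by $\alpha=\delta\|\beta\|_1/(3N)$ in $L_1$. The chi-squared divergence of the new density from the old is at most $\delta^2/(3N)$. The Kullback–Leibler divergence between the two sample laws is thus at most $1/3$, and their total variation distance is below $1/2$ by Pinsker's inequality. For any estimator, the average of the two expected losses on this cell is at least $(\alpha/2)(1-1/2)$. Average over $\theta$ and sum over the cells. □

### 5.2 Proof of Theorems 1 and 2

*Upper bounds.* Fix a constraint of order $d$ in $\mathcal S$. Let $\mathcal P_m$ be the class of densities that vanish outside at most $m$ disjoint bounded intervals and have the following form on each: $e^p$ if the constraint is on $\log f$, and $\max(p,0)$ if it is on $f$. Here $p$ is a polynomial of degree less than $d$.

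For $F,F'\in\mathcal P_m$, the set $\{F>F'\}$ is a union of at most $Cm$ intervals. These sets therefore have Vapnik–Chervonenkis dimension at most $Cm$. The minimum distance estimator of Yatracos (1985) then satisfies, for every density $f$,

$$E_f\|\hat f-f\|_1\le3\inf_{F\in\mathcal P_m}\|F-f\|_1+C\sqrt{m/n};\tag{5.5}$$

see Devroye and Lugosi (2001, Chapters 3, 4, and 6).

On a band $B$ of level $k$, the function $\log f-k$ or $e^{-k-1}f$, according to the type of constraint, belongs to $\mathcal G$ after rescaling $B$ to unit length. Apply Lemma 3 i) with $\mu_B=\lambda q_B^{1/(d+1)}$, where $\lambda>0$. Define $F$ to be $e^{k+p}$ or $e^{k+1}\max(p,0)$ on the resulting intervals, and zero elsewhere. With $Q=\sum_Bq_B^{1/(d+1)}$, this uses at most $C\lambda Q$ intervals. Because the approximation errors in Lemma 3 i) are uniformly bounded,

$$\|F-f\|_1\le C\sum_Bq_B\mu_B^{-d}=C\lambda^{-d}Q,$$

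where bands of length zero are ignored. If this error is below one, normalizing $F$ at most doubles it. Otherwise, the next bound is trivial. Taking $\lambda=cm/Q$ gives

$$\inf_{F\in\mathcal P_m}\|F-f\|_1\le CQ^{d+1}m^{-d}.$$

For a regular system, Lemma 2 gives $Q\le C$, and we take $m=\lceil n^{1/(2d+1)}\rceil$ in (5.5). On $\mathcal F_\Lambda(\mathcal S)$, it gives $Q^{d+1}\le C\Lambda^d$. There we take $m=\lceil\Lambda(n/\Lambda)^{1/(2d+1)}\rceil$ if $\Lambda\le n$, and use $R_n\le1$ otherwise. This proves both upper bounds.

*Lower bound in Theorem 1.* Restrict the function in Assumption A1 to a short interval around the given point, rescale the interval to $[0,1]$, and normalize. This gives a smooth density $f_0$, with $3/4\le f_0\le3/2$, that satisfies every constraint strictly on $[0,1]$.

In (5.4), take $N=\lceil n^{1/(2d+1)}\rceil$ and $\delta=c_0N^{-d}$. Then $|u_\theta^{(j)}|\le Cc_0$ for $0\le j\le d$. For a sufficiently small constant $c_0\le1/4$, every $f_\theta$ satisfies $\mathcal S$ and $1/2\le f_\theta\le2$. Since $n\delta^2\le N$, Lemma 4 gives the bound.

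*Lower bound in Theorem 2.* By reflection, assume that every constraint has $\sigma=(-1)^j$. Put

$$K=\min(\Lambda,n),\qquad\kappa=1/K,\qquad z=x+\kappa e^{-K},\qquad f_0(x)=\frac{1+\kappa/z}{Z},$$

for $x\in[0,1]$. The normalizing constant $Z=1+\kappa\log(1+Ke^K)$ lies in $[2,3]$. The region $z\le\kappa$ has probability at least $1/Z\ge1/3$, so it contains the support of $u_\theta$.

For $j\ge1$, we have

$$(-1)^jf_0^{(j)}=\frac{j!\,\kappa}{Zz^{j+1}},\qquad(-1)^j(\log f_0)^{(j)}=(j-1)!\{z^{-j}-(z+\kappa)^{-j}\}.\tag{5.6}$$

Both expressions are positive on $[0,1]$, and the second is at least $z^{-j}/2$ when $z\le\kappa$.

Take $N=\lceil K(n/K)^{1/(2d+1)}\rceil\ge K$ and $\delta=c_0(K/N)^d$. Where $z\le\kappa$, we have $|F_0^{(l)}|\le C\kappa z^{-l}$ for $1\le l\le d$. The chain rule gives

$$|u_\theta^{(j)}|\le C\delta(N/K)^jz^{-j}\le Cc_0z^{-j},\qquad0\le j\le d.$$

Consequently, for $1\le j\le d$ and $c_0\le1/4$,

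$$|(f_0u_\theta)^{(j)}|\le Cc_0\kappa z^{-j-1},\qquad|\{\log(1+u_\theta)\}^{(j)}|\le Cc_0z^{-j}.$$

Comparison with (5.6) shows that every $f_\theta$ satisfies $\mathcal S$ if $c_0$ is small enough, depending only on $d$. Moreover,

$$1/4\le f_\theta\le\tfrac58(1+e^K)\le e^\Lambda.$$

Finally, $n\delta^2\le N$ and $\delta\ge c(K/n)^{d/(2d+1)}$, so Lemma 4 gives the bound. Taking $\Lambda=n$ gives the last assertion of Theorem 2. □

### 5.3 Proof of Theorem 3

We use the classical characterization of higher-order concavity (Pečarić, Proschan, and Tong 1992, Chapter 1). For $d\ge2$, a function $\phi$ on an open interval has nonpositive divided differences of order $d$ if and only if $\phi^{(d-2)}$ exists and is concave.

Let $p$ be the polynomial of degree less than $d$ that interpolates such a function at $t_1<\cdots<t_d$. Newton's formula gives $\phi(x)-p(x)=\phi[t_1,\ldots,t_d,x]\prod_i(x-t_i)$. Since $d$ is even,

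$$\phi\ge p\quad\text{on }[t_1,t_2]\cup[t_3,t_4]\cup\cdots\cup[t_{d-1},t_d].\tag{5.7}$$

This uses only the sign of the divided differences, so it also applies on a closed interval on which they are nonpositive.

Call $g\in\mathcal L_d$ a *candidate* if it is supported on $[X_{(1)},X_{(n)}]$ and its likelihood is at least that of the uniform density on this interval. Restricting a density with positive likelihood to this interval and renormalizing preserves membership in $\mathcal L_d$. It also strictly increases the likelihood if any mass is removed. It therefore suffices to maximize over candidates.

**Lemma 5.** *Let $L$ be the range of the observations and $s>0$ their smallest spacing. Every candidate satisfies $\sup g\le Cn^2L^{2d-3}s^{2-2d}$.*

*Proof.* By rescaling, assume that the data span $[0,1]$. Let $\phi=\log g$ attain its maximum $T\ge0$ at $x^*$. Since $\sum_i\phi(X_i)\ge0$, we have $|\phi(X_i)|\le nT$ for all $i$.

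Discard an observation nearest to $x^*$. Take as nodes $x^*$ and any $d-1$ of the remaining observations. The nodes are at least $s/2$ apart, so Lagrange's formula gives $|p'|\le CnTs^{1-d}$ on $[0,1]$.

Every node is an endpoint of one of the intervals in (5.7). Hence $\phi\ge T-1$ on an interval next to $x^*$ of length $cs^{d-1}/\{n(1+T)\}$. Since $\int e^\phi=1$, we obtain $e^T/(1+T)\le Cns^{1-d}$. The lemma follows from $1+T\le2e^{T/2}$. □

*Proof of part i).* Fix the data. By Lemma 5 and its proof, the logarithms of the candidates are uniformly bounded above, and are uniformly bounded below at the observations.

Consider a gap between consecutive observations. Since $n\ge d+1$ and $d$ is even, we can choose $d$ observations with an odd number on each side of the gap. Then (5.7) gives a uniform lower bound on that gap as well.

The logarithms of the candidates are thus uniformly bounded, and each has at most $2^d$ monotone pieces. By Helly's theorem, a maximizing sequence has a subsequence that converges pointwise on $[X_{(1)},X_{(n)}]$. Its limit $\phi$ satisfies $\int e^\phi=1$, attains the supremum of the log-likelihood, and has nonpositive divided differences of order $d$. Hence $\phi^{(d-2)}$ is concave, and so continuous, in the interior.

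Applying (5.7) with $t_1=X_{(1)}$ and $t_d=X_{(n)}$ shows that the one-sided limits of $\phi$ at the endpoints are at least its values there. Replacing these values by the limits gives a maximizer in $\mathcal L_d$. If two maximizers differed, their normalized geometric mean would belong to $\mathcal L_d$ and, by the Cauchy–Schwarz inequality, have a strictly larger likelihood. □

For a positive integer $A$, let $\mathcal L_{d,n}$ consist of the members of $\mathcal L_d$ that are supported in $[-n,n]$ and bounded by $n^A$. Let $\mathcal H_n(u)$ be the logarithm of the least number of brackets of Hellinger width $u$ that cover this class.

**Lemma 6.** *With constants depending only on $d$ and $A$,*

$$\mathcal H_n(u)\le Cu^{-1/d}+C\log^2n,\qquad u\ge C/n.$$

*Proof.* Place a grid of mesh $n^{-A-3}$ on $[-n,n]$. For $g\in\mathcal L_{d,n}$, retain the bands with $e^{k+1}>n^{-3}$. There are at most $C\log n$ of them. For each, record its level, the closed grid cells containing its endpoints, and the largest open interval $U$ with grid endpoints that it contains, if there is one. There are at most $\exp(C\log^2n)$ possible records.

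Fix a record arising from some $g$, and let $u\ge1/n$. We construct brackets for all densities with this record. Outside the intervals $U$, use $[0,n^A]$ on the recorded cells and $[0,n^{-3}]$ on the rest of $[-n,n]$. This contributes at most $Cn^{-3}\log n+2n^{-2}\le Cu^2$ to the squared Hellinger width.

On an interval $U$ of level $k$, put $q_U=e^k|U|$, and apply Lemma 3 ii) to the rescaled function $\log g-k$, with $\eta_U=uq_U^{-1/4}$. After exponentiation, these brackets contribute at most

$$C\sum_Uq_U\eta_U^2=Cu^2\sum_Uq_U^{1/2}$$

to the squared Hellinger width. The logarithm of their number is at most $Cu^{-1/d}\sum_Uq_U^{1/(4d)}$. Both sums are bounded by Lemma 2. Rescaling $u$ by a constant completes the proof. □

*Proof of part ii).* The MLE is affine-equivariant, so assume that $f$ has mean zero and variance one. Then $\sup f\le n$.

By Chebyshev's inequality, all observations lie in $[-n,n]$ except with probability at most $1/n$. By a union bound over pairs, $s\ge n^{-4}$ except with probability at most $1/n$. Lemma 5 now shows that $\hat f_n\in\mathcal L_{d,n}$ with probability at least $1-2/n$, for some $A$ depending only on $d$.

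Theorem 1 of Wong and Shen (1995), applied to $\mathcal L_{d,n}$, provides universal positive constants $c_1,\ldots,c_4$ with the following property. If

$$\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}\mathcal H_n^{1/2}(u/c_3)\,du\le c_4\sqrt n\,\epsilon^2,\tag{5.8}$$

then, except with outer probability at most $4e^{-c_2n\epsilon^2}$, every $g\in\mathcal L_{d,n}$ with $H(g,f)\ge\epsilon$ satisfies $\prod_ig(X_i)/f(X_i)<e^{-c_1n\epsilon^2}$.

Take $\epsilon=C_1n^{-d/(2d+1)}$. For large $n$, Lemma 6 bounds the integral by $C\epsilon^{1-1/(2d)}+C\epsilon\log n$. Thus (5.8) holds when $C_1$ and $n$ exceed constants depending only on $d$. The likelihood of $\hat f_n$ is at least that of $f$, and $H^2\le2$. Therefore,

$$E_fH^2(\hat f_n,f)\le\epsilon^2+4/n+8e^{-c_2n\epsilon^2}\le Cn^{-2d/(2d+1)}.$$

Enlarging $C$ covers the remaining values of $n$. □

### 5.4 Proof of Theorem 4

*Part i).* Put $b(x_1)=1/4+x_1^{d/2}/2$. For a positive, infinitely differentiable density $g$ on $[0,1]$ and $M>0$, define on $[0,1]^r$ the density

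$$f_{g,M}(x)=g(x_1)\frac{\exp[-M\{x_2-b(x_1)\}^2]}{Z_M(x_1)},\qquad Z_M(x_1)=\int_0^1e^{-M\{y-b(x_1)\}^2}\,dy.$$

The polynomial $\{x_2-b(x_1)\}^2$ equals $x_1^d/4$ plus terms of total degree at most $d/2+1$. This degree is less than $d$, because $d\ge4$. Hence the only partial derivative of $\log f_{g,M}$ of order $d$ that can be nonzero is

$$\frac{\partial^d\log f_{g,M}}{\partial x_1^d}=(\log g)^{(d)}-(\log Z_M)^{(d)}-\frac{d!\,M}{4}.\tag{5.9}$$

With $\Phi$ the standard normal distribution function,

$$\sqrt{M/\pi}\,Z_M=\Phi\big(\sqrt{2M}(1-b)\big)-\Phi\big(-\sqrt{2M}\,b\big).$$

Since $1/4\le b\le3/4$, this tends to one in $C^d[0,1]$ as $M\to\infty$. Thus (5.9) is negative everywhere for large $M$, and a single $M$ serves any finite family of densities $g$.

Fix $0<\epsilon<1$. Choose a smooth function $\psi$, supported in $(0,1)$, with $\int\psi=0$, $|\psi|<1$, and $\|\psi\|_1\ge1-\epsilon$. Apply the construction to

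$$g_\theta(x_1)=1+\sum_{i=0}^{N-1}\theta_i\psi(Nx_1-i),$$

and give $\theta$ the uniform prior on $\{-1,1\}^N$.

At least $N-n$ of the slabs $i/N<x_1<(i+1)/N$ contain no observation. For each such slab, the posterior distribution of $\theta_i$ is uniform. The two possible densities on it are $2\|\psi\|_1/N$ apart in $L_1$, so the posterior expected loss there is at least $\|\psi\|_1/N$. The minimax risk is therefore at least $(1-n/N)(1-\epsilon)$. Let $N\to\infty$ and $\epsilon\to0$.

*Part ii).* Suppose $P\in\mathcal C$ and $P(w)\ne0$. The linear map $v\mapsto v_1w$ is a limit of invertible maps, so $P(w)v_1^d\in\mathcal C$.

If $d$ is odd, then $P(-w)=-P(w)$, and $\mathcal C$ contains both $\pm v_1^d$. If $d$ is even and some member of $\mathcal C$ takes a positive value, then $\mathcal C$ contains $v_1^d$. In both cases, $\mathcal F(\mathcal C)$ contains every smooth positive density $g(x_1)$ with $(-1)^d(\log g)^{(d)}\ge0$. The family constructed for Theorem 2, with $\Lambda=n$, and Lemma 4 give $R_n(\mathcal F(\mathcal C))\ge c$.

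In the remaining case, $d$ is even, every member of $\mathcal C$ is nonpositive, and $-v_1^d\in\mathcal C$. If $d\ge4$, part i) gives $R_n(\mathcal F(\mathcal C))=1$. If $d=2$, invariance and convexity show that $\mathcal C$ contains every nonpositive quadratic form, so it is the log-concavity constraint. The minimax $L_1$ risk for log-concave densities tends to zero in every fixed dimension (Diakonikolas, Kane, and Stewart 2017). □
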